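# Noise-induced polarization of asynchronous bounded confidence dynamics with opinion-dependent inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wang, Chen and Shen stated that sufficiently small zero-mean noise drives an asynchronous bounded confidence system of $n$ agents to quasi-synchronization in mean. Their only requirement on the inertial coefficients is that they lie in $[\alpha,1-\alpha]$, where $0<\alpha\le 1/n$. We show that the statement fails when the coefficients may depend on the opinions. Fix any confidence threshold $\epsilon<1$ and any bounded, nondegenerate, zero-mean noise shape, and let the agents communicate in random pairs. For every sufficiently large $n$ and every sufficiently small noise amplitude, there is a memoryless inertia rule, with values $1/n$ and $1-1/n$, whose stationary distribution is concentrated on two almost equal camps at opposite ends of $[0,1]$. The rule uses the whole opinion vector and depends on the amplitude. We also prove a corrected synchronization theorem. For a fixed population and noise shape, suppose that the coefficients are determined, up to a sufficiently small error, by the time, the communicating set and the confidence graph. Then, for small noise, the long-run expected diameter is at most a constant times the amplitude.

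**Keywords**: Quasi-synchronization in mean, polarization, noise, asynchronous, bounded confidence, inertia

## 1 Introduction

Small noise tends to remove fragmentation from bounded confidence models. Separate clusters wander, collide and merge, as observed for the Deffuant-Weisbuch (DW) model in [2]. For the synchronous Hegselmann-Krause (HK) model, noise-induced synchronization was proved on an interval in [3] and on the real line in [4]. In that model, small bounded noise can never break a synchronized group.

Su, Wang, Chen and Shen [1] studied a model in which only a random set of agents communicates at each step. Every communicating agent keeps a fraction $\alpha_i(t)$ of its own opinion, called its inertial coefficient. Here noise does occasionally break the group, so they introduced quasi-synchronization *in mean*. Their Theorem 3.1 asserts this property for all noise amplitudes below a threshold that depends on the coefficients only through their range. The coefficients are otherwise unrestricted, and in the HK example of [1] they depend on the opinions.

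Freely varying inertia has been studied without noise by Chazelle and Wang [5] and by Li [6]. In that setting no choice of coefficients can increase the diameter. With noise, Siebenmorgen and Restrepo [7] derived an effective description of the mean opinion under a particular opinion-dependent weighting. Turner and Smaldino [8] observed polarization under sufficiently strong noise in simulations of a different model. We know of no earlier example of stationary polarization under arbitrarily small noise in the model of [1].

This paper examines how much freedom in the coefficients is compatible with synchronization. For pairwise communication, any $\epsilon<1$ and a large fixed population, we show that a feedback rule, adapted to the noise amplitude, can use arbitrarily small noise to keep the population polarized. The rule controls neither the noise nor the choice of pairs. It only decides which of two meeting agents gives way. Hence Theorem 3.1 of [1] is false in its stated generality, and lowering its noise threshold cannot repair it. In the other direction, we prove its conclusion, with a threshold depending on the noise shape, for a class of coefficients containing the HK weights and the constant DW weights in $(0,1)$.

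The construction borrows two ideas. One is the rectification of unbiased noise by feedback, known from Brownian ratchets [9] and from particle systems with pairwise selection [10]. It allows a rule to hold two clusters apart. The other is the comparison of exponential transition costs, as in [11]. Holding clusters apart is not enough, because individual agents leak between them and can eventually empty one of them. The main step is a small oscillation of both clusters that moves agents into the smaller one exponentially faster than they leave it.

Section 2 fixes the model. Section 3 proves the polarization theorem and then the corrected synchronization theorem. Section 4 discusses their limits, and the Appendix proves two auxiliary lemmas.

## 2 Model description and preliminaries

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and let $x(t)\in[0,1]^n$ be the opinion vector. The communicating set $\mathcal U(t)$ has size $k$ with probability $p_k$ and is uniform given its size, as in [1, (2.5)]. We assume $p_0+p_1<1$. For a confidence threshold $\epsilon\in(0,1]$, put
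$$\mathcal N_i(t)=\{j\in\mathcal U(t)\setminus\{i\}:|x_j(t)-x_i(t)|\le\epsilon\}.$$
The dynamics is
$$x_i(t+1)=\big(\tilde x_i(t)+\xi_i(t+1)\big)_{[0,1]},\tag{2.1}$$
where the subscript denotes projection onto $[0,1]$ and
$$\tilde x_i(t)=\begin{cases}\alpha_i(t)x_i(t)+\dfrac{1-\alpha_i(t)}{|\mathcal N_i(t)|}\displaystyle\sum_{j\in\mathcal N_i(t)}x_j(t),& i\in\mathcal U(t),\ \mathcal N_i(t)\ne\emptyset,\\ x_i(t),&\text{otherwise.}\end{cases}$$
The coefficients lie in $[\alpha,1-\alpha]$, where $\alpha\in(0,1/n]$. They may depend on $\mathcal U(t)$ and on the history $\mathcal F_t$ of the first $t$ steps.

Fix a *noise shape* $\omega$ with $\mathbf E\omega=0$, $\mathbf E\omega^2=1$ and $|\omega|\le B$. Each $\xi_i(t)$ is distributed as $\sigma\omega$, and $\delta=B\sigma$ is the noise amplitude. All noises and communicating sets are mutually independent.

**Definition 2.1.** Let $d_{\mathcal V}(t)=\max_{i,j}|x_i(t)-x_j(t)|$.

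1. Following [1], the system achieves *quasi-synchronization in mean* (i.m.) if $\limsup_{t\to\infty}\mathbf E\,d_{\mathcal V}(t)\le\epsilon$.
2. For $\gamma\in(0,1/2)$, a state is *$\gamma$-polarized* if each of $[0,\gamma]$ and $[1-\gamma,1]$ contains at least $(1/2-\gamma)n$ opinions. The set of these states is $\mathcal P_\gamma$.
3. A *memoryless rule* gives the coefficients as a time-independent Borel function of $(x(t),\mathcal U(t))$.

We use the standard entropy inequality. If $\tilde{\mathbb P}$ has relative entropy $\mathrm{Ent}$ with respect to $\mathbb P$, and $\tilde{\mathbb P}(E)>0$, then
$$\log\mathbb P(E)\ge-\frac{\mathrm{Ent}+\log2}{\tilde{\mathbb P}(E)}.\tag{2.2}$$

## 3 Main Results

### 3.1 Polarization under opinion-dependent inertia

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$, $\gamma\in(0,1/2)$ and a noise shape. There is $n_0$ with the following property. Let $n\ge n_0$, $p_2\in[1/2,1]$ and $p_0=1-p_2$. For every sufficiently small $\sigma>0$, there is a memoryless rule with values in $\{1/n,1-1/n\}$ under which the law of $x(t)$ converges in total variation, from every initial state, to a distribution $\pi$ satisfying*
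$$\pi(\mathcal P_\gamma)\ge1-\exp\Big(-\frac1{\sigma\sqrt{2n}}\Big).$$

The choice $p_2=1$ is the DW communication rule. The choice $p_2=n/(2n-2)$ also satisfies the pairwise independence condition (2.4)(b) of [1] literally. The two coefficient values are admissible for every $\alpha\in(0,1/n]$. Since states in $\mathcal P_\gamma$ have diameter at least $1-2\gamma$, we obtain the following.

**Corollary 3.2.** *In Theorem 3.1, take $\gamma<(1-\epsilon)/3$. For all sufficiently small $\delta$, the corresponding rule gives, from every initial state,*
$$\lim_{t\to\infty}\mathbf E\,d_{\mathcal V}(t)\ge1-3\gamma>\epsilon.$$
*Thus, for these parameters, no threshold $\bar\delta(n,\epsilon,\alpha,p_0,p_1)>0$ guarantees quasi-synchronization i.m. for all admissible coefficients.*

We first construct a strategy with memory, and remove the memory at the end.

**Constants and scales.** We may assume $\gamma\le\min\{\epsilon,1-\epsilon\}/10$. Define
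$$c=2^{-45},\quad v=c/16,\quad z_*=v\gamma/4,\quad\eta=z_*/100,\quad\nu=\eta^3,$$
$$D=1-\gamma,\quad\rho=\min\{\epsilon,D-\epsilon\}\in[9\gamma,1/2),\quad H=\sqrt2\rho,\quad q=\lceil2/\epsilon\rceil,$$
$$K=3q+7,\quad M=\lceil3K/\eta\rceil,\quad\beta=\frac{\nu}{2M+2},\quad\zeta=\beta(\eta^2/3)^{2M+1}.$$
None of these depends on $n$ or $\sigma$. Put
$$\bar n=n/p_2\in[n,2n],\qquad h=\frac1{\sigma\sqrt{\bar n}},\qquad m=(1/2-\nu)n.$$
Throughout this subsection, $n$ is first taken sufficiently large, uniformly in $p_2$. Then $h$ is taken sufficiently large, depending also on $n$.

A *unit* of time is $\bar nh$ steps. An event has *cost* at most $a$ if its probability is at least $e^{-ah}$. A given pair is selected with probability $2/(\bar n(n-1))\ge n^{-2}$.

A *meeting* is a step with $\mathcal U(t)=\{i,j\}$ and $|x_i(t)-x_j(t)|\le\epsilon$. The strategy names a *winner*, say $i$, and sets $\alpha_i(t)=1-1/n$ and $\alpha_j(t)=1/n$. Then
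$$\tilde x_i(t)=\tilde x_j(t)=(1-1/n)x_i(t)+x_j(t)/n.\tag{3.1}$$
Unspecified choices and ties are resolved by the smaller index.

The first lemma says that noise carries an agent at speed $f$ for $r$ units at a cost of about $f^2r/2$.

**Lemma 3.3.** *Fix $A,\chi,\iota>0$ independently of $n$ and $h$. For all $T\le A\bar nh$ and $f_1,\dots,f_T\in[-2,2]$,*
$$\mathbb P\Big\{\max_{k\le T}\Big|\sum_{t=1}^k\Big(\xi_1(t)-\frac{f_t}{\bar nh}\Big)\Big|<\chi\Big\}\ge\exp\Big(-\sum_{t=1}^T\frac{f_t^2}{2\bar n}-\iota h\Big).$$

Call a state *ready* if $\lfloor n/2\rfloor$ opinions are within $\zeta$ of $\gamma/2$ and all the others are within $\zeta$ of $1-\gamma/2$.

**Lemma 3.4.** *There is a strategy, called an attempt, that lasts at most $2\bar nh$ steps and ends in a ready state with probability at least $e^{-(K-4)h}$, from any initial state.*

Both lemmas are proved in the Appendix.

**The strategy.** Attempts are repeated until one succeeds, at a time $t_0$. A *holding stage* then begins, with the two groups of the ready state as the left and right *teams*. During the stage each agent is either a member of one team or *free*. The teams have *anchors*
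$$a_L(t)=\gamma/2+z(t),\qquad a_R(t)=1-\gamma/2+z(t).$$
The *depth* $u_i$ of a member is its distance from its team's anchor. The *core* of a team consists of its members of depth at most $\eta$.

Starting at $t_0$, time is divided into *periods*. Each consists of a fast stroke of $\lceil\gamma\bar nh/4\rceil$ steps followed by a slow stroke of $\lceil\bar nh/\eta\rceil$ steps. Periods are grouped into *windows* of $W$ steps, where $W$ is the least multiple of the period length that is at least $e^{\eta h/2}$.

The smaller team at the start of a window is *favored* in all steps of that window, with ties going to the left team. If the left team is favored, $z$ rises linearly from $0$ to $z_*$ in each fast stroke and returns linearly to $0$ in the slow stroke. If the right team is favored, the sign of $z$ is reversed. The anchor speed per unit is at most $v$ in a fast stroke and at most $\eta$ in a slow stroke.

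Each step proceeds as follows.

1. If two teammates meet, the one of smaller depth wins. If a member meets a free agent, the member wins and the free agent joins its team. This is a *capture*.
2. The noise is applied and the anchors move.
3. The favored team has *radius* $\rho-5\eta$, and the other team has radius $4\eta$. If some member's depth is at least its team's radius, that team has an *alarm*. It then *releases* all its members outside the core, and they become free.
4. If either core has fewer than $m$ members, the stage ends and attempts resume.

Let $\tau$ be the end of the stage, and call the times in $[t_0,\tau)$ *held*. Events "in $(s,t]$" are those in the steps ending at $s+1,\dots,t$. At every held time the following facts hold.

- Members of different teams are more than $D-(\rho-5\eta)-4\eta>\epsilon$ apart, so they cannot meet.
- Every member is within $\epsilon$ of every core teammate.
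- Team sizes lie in $[m,n-m]$, and at most $2\nu n$ agents are outside the cores.
- The cores lie in $[\gamma/8,\gamma]$ and $[1-\gamma,1-\gamma/8]$, so the state is in $\mathcal P_\gamma$.

In Lemmas 3.5–3.7, $s$ is a held stopping time, probabilities are conditional on $\mathcal F_s$, and events refer to the current stage. Reflection replaces $\omega$ by $-\omega$, which satisfies the same assumptions. It therefore suffices to treat the left team.

**Lemma 3.5.** *Suppose that all members of a team $S$ are in its core at time $s$. Let $s'$ be its next alarm, with $s'=\infty$ if there is none. For every integer $k\ge1$,*
$$\mathbb P\{s'\le s+k\}\le ke^{-\eta h},\tag{3.2}$$
$$\mathbb P\{s'\le s+k,\ S\text{ is favored throughout }(s,s']\}\le ke^{-(H-20\eta)h}.\tag{3.3}$$

*Proof.* Let $y_i=\pm(x_i-a_L)$. For (3.2), use each sign in turn, with $(\theta,w)=(1,v)$. For (3.3), use the plus sign and $(\theta,w)=(\sqrt2-2\eta,\eta)$, and stop when $S$ ceases to be favored. In all cases the anchor motion increases $y_i$ by at most $w/(\bar nh)$ per step, and
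$$\theta^2/2+\theta w\le1-\eta<1-2\nu.\tag{3.4}$$
Evaluating before releases, put
$$Y=\sum_{i\in S}e^{\theta h(y_i-2\eta)},\qquad Z=Y\,(2e^{\theta h/n})^{-J},$$
where $J$ counts the captures by $S$ since time $s$. By (3.1), a capture does not increase $Z$.

Suppose that teammates $i,j$ meet and $i$ wins, so $|y_i|\le|y_j|$. Let $y'$ be their common new coordinate. There are three cases.

- If $y'\le2\eta$, their two terms are replaced by terms at most $1$. This always happens if either agent is in the core.
- If $y'>2\eta$ and $y_i\le y_j$, then $y'\le(y_i+y_j)/2$. By convexity, $Y$ does not increase.
- If $y'>2\eta$ and $y_i>y_j$, then $y_j<0$ and $y'\le y_i-2\eta/n$. Again $Y$ does not increase, since $2e^{-2\theta h\eta/n}\le1$.

Each member has at least $m-1$ core teammates. Hence the conditional mean of $Z$ after communication is at most
$$\Big(1-\frac{1-2\nu}{\bar n}+O(n^{-2})\Big)Z+2.$$
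Noise and anchor motion multiply the mean of each term by at most $\exp\big((\theta^2/2+\theta w)/\bar n+O(n^{-3/2})\big)$. Projection can raise $y_i$ only to a negative value, so it adds at most $n$ to $Z$. By (3.4), the mean increment of $Z$ is at most $2n$. Since $Z(s)\le n$, the process stopped at $\min\{s',\tau,s+k\}$ has mean at most $3nk$.

Before $s'$, the size of $S$ does not decrease and stays in $[m,n-m]$. Thus $J\le2\nu n+1$. If some $y_i\ge r$ at time $s'$, it follows that
$$Z\ge2^{-n}e^{\theta h(r-5\eta/2)}.$$
Every alarm has $y_i\ge4\eta$ for some member and some sign, so Markov's inequality gives (3.2).

An alarm of the favored left team has $x_i-a_L\ge\rho-5\eta$ for some $i$, because $a_L<\rho-5\eta$. Since $(\sqrt2-2\eta)(\rho-15\eta/2)\ge H-12\eta$, (3.3) follows. $\square$

The next lemma shows that the favored team gains a member at a smaller cost than the one in (3.3).

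**Lemma 3.6.** *(a) If there is a free agent at time $s$, then with probability at least $e^{-\eta h/4}$ a capture occurs or the stage ends within $9/\eta$ units.*

*(b) If a period starts at $s$, then with probability at least $e^{-(H-100\eta)h}$ the favored team makes a capture or the stage ends within that period.*

*Proof.* We choose one agent $j$ and condition on a realization of its future noise that lies in a tube from Lemma 3.3. This does not affect the communicating sets. Until $j$ has a meeting, its opinion is determined by that noise.

Suppose that at each held time during $r$ units, $j$ must avoid at most $\lambda n$ agents within its range. Multiplying the conditional probabilities, it does so, up to the end of the stage, with probability at least
$$\Big(1-\frac{2\lambda n}{\bar n(n-1)}\Big)^{\lceil r\bar nh\rceil}.$$
The cost is $2\lambda r$, up to an error that is arbitrarily small in our order of limits. Rounding times to whole steps and prescribing one final pair also have arbitrarily small cost.

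(a) Let $j$ be free. Let its noise carry it left at speed $\eta/8$ for $8/\eta$ units, with tolerance $\gamma/2$. Require it to avoid meetings with other free agents, of which there are at most $2\nu n$. Any other meeting is a capture.

Without a meeting, $j$ visits $[0,\gamma]\cup[1-\gamma,1]$. At its first visit it is within range of a core member, and we prescribe that pair. The total cost, apart from the small errors, is at most $\eta/16+32\nu/\eta<\eta/8$.

(b) Let the left team be favored, and take $j$ in the right core. Prescribe a leftward displacement $\varphi$, with tolerance $\eta$, and put $\bar w=\varphi+z$. As long as $j$ has no meeting,
$$|a_R-x_j-\bar w|<2\eta.$$
Let $\varphi$ have speed $\sqrt2$ until $\bar w=\rho+3\eta$, and then speed $3\eta$ until $\bar w=D-\epsilon+3\eta$. The resulting opinion stays inside $(0,1)$.

Let $r_1,r_2$ be the durations of these two parts in units. The first part contains the whole fast stroke and has $r_1<1$, so $z\ge z_*-\eta$ at its end. In the second part $\bar w$ has speed at least $2\eta$. Hence
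$$r_1\le\frac{\rho-z_*+4\eta}{\sqrt2},\qquad r_2\le\frac1{2\eta},$$
and both parts fit in the period.

Require $j$ to avoid meetings with agents outside the left team. There are at most $(1/2+\nu)n$ such agents. The second part is nonempty only if $\rho=\epsilon$. In that part $j$ is out of range of the right core, so at most $2\nu n$ agents must be avoided.

Any meeting of $j$ with a left member is a capture, since members of different teams cannot meet. If none has occurred, then $j$ ends within $\epsilon-\eta$ of $a_L$, and we prescribe a meeting with the left core. Apart from the small errors, the cost is at most
$$r_1+\tfrac92\eta^2r_2+(1+2\nu)r_1+4\nu r_2\le2r_1+3\eta\le H-\sqrt2z_*+9\eta<H-130\eta.\qquad\square$$

We next show that the teams follow their anchors. Let $Q(t)$ and $Q^+(t)$ be the sum of the squared depths of all members, respectively before and after the releases at time $t$. Let $J(r,t)$ count all captures in $(r,t]$, and put $T_0=\lceil2nh/(v\zeta)\rceil$.

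**Lemma 3.7.** *With probability at least $1-e^{-Kh}$, for all $s\le r<t\le\min\{s+T_0,\tau\}$,*
$$Q(t)\le Q^+(r)+2J(r,t)+\zeta n-\frac v{nh}\sum_{k=r}^{t-1}Q^+(k).\tag{3.5}$$

*Proof.* Call a time *spread* if every interval of length $2c/h$ contains at most $n/10$ of the opinions lying in $[\gamma/8,1-\gamma/8]$. With $\ell=\lfloor n/40\rfloor$, we claim that
$$\mathbb P\{t\text{ is not spread}\mid\mathcal F_{t-\ell}\}\le2^{-n}.\tag{3.6}$$
At most $n/20$ agents are selected in $(t-\ell,t]$. An unselected agent ending in $[\gamma/8,1-\gamma/8]$ was not projected in these steps, since $\ell\delta<\gamma/8$. So if $t$ is not spread, at least $n/20$ of the conditionally independent variables
$$x_i(t-\ell)+\sum_{k=t-\ell+1}^t\xi_i(k)$$
are within $2c/h$ of each other.

Each noise sum has standard deviation at least $1/(9h)$. By the central limit theorem, it lies in any given interval of length $4c/h$ with probability at most $15c<2^{-41}$. Choose the set of agents and condition on one of its variables. This bounds the probability by $2^n2^{-41(n/20-1)}\le2^{-n}$, proving (3.6).

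Split $[s+\ell,s+T_0)$ into residue classes modulo $\ell$. Each has at most $100h/(v\zeta)$ elements. If more than $\zeta nh/4$ times in $[s,s+T_0)$ are not spread, some class contains at least $\zeta h$ of them. By (3.6), this has probability at most
$$\ell\,2^{100h/(v\zeta)}2^{-n\zeta h}\le\tfrac12e^{-Kh}.\tag{3.7}$$

Now let $t$ be held, and let $\bar u$ be the sum of the depths divided by $n$. By (3.1) and convexity, a meeting of teammates reduces the sum of squared depths by at least $(1-2/n)|u_i^2-u_j^2|$. This is at least
$$e_t:=\frac c{2h}(u_i+u_j)\,I\{|u_i-u_j|\ge c/h\}\in[0,1/h].$$
Put $e_t=0$ in all other steps.

At a spread time, each member has at least $m-n/5\ge n/4$ core teammates whose depth differs from its own by at least $c/h$. Therefore
$$\mathbf E[e_t\mid\mathcal F_t]\ge\frac{4vp_2\bar u}h-\frac1hI\{t\text{ is not spread}\}.\tag{3.8}$$

Let $\tilde y_i$ be the signed offsets of the members from their anchors after communication. Then $\sum|\tilde y_i|\le n\bar u+2$. A capture adds at most $2$ to the sum of squares, and projection does not increase depths. Expanding the squares gives
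$$Q(t+1)\le Q^+(t)-e_t+2J(t,t+1)+2\sum_i\tilde y_i\xi_i(t+1)+\frac{2vp_2\bar u}h+\frac{4v}{nh}+\frac{4B^2}{h^2}.\tag{3.9}$$
Over $T_0$ steps, the last two terms sum to at most $\zeta n/4$.

The terms $\mathbf E[e_t\mid\mathcal F_t]-e_t$ and $2\tilde y_i\xi_i(t+1)$, revealed one at a time, are martingale differences bounded by $1/h$ and $2\delta$. The squares of these bounds sum to at most $5B^2T_0/h^2$. By the maximal Azuma–Hoeffding inequality, all partial sums are at most $\zeta n/4$ in absolute value, except with probability
$$2\exp\big(-v\zeta^3nh/(480B^2)\big)\le\tfrac12e^{-Kh}.$$

Outside this event and the one in (3.7), sum (3.9), using (3.8) and $Q^+\le Q$. The error terms total at most $\zeta n$. Finally, $2p_2\bar u\ge Q^+/n$, which gives (3.5). $\square$

**Lemma 3.8.** *For every $t$, the probability that a holding stage ends at time $t$ is at most $e^{-(K-1)h}$.*

*Proof.* Put $W_0=\lceil e^{\eta h/3}\rceil$ and $W_1=\lceil e^{(H-50\eta)h}\rceil$. As $h\to\infty$, we have $T_0\ll W_0\ll W\ll W_1$. Call a held time $s$ *exceptional* if one of the following happens in its stage.

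- **(E1)** A team has more than $M$ alarms in $(s,s+W]$.
- **(E2)** For some $k\le W_1$, a team is favored throughout $(s,s+k]$ and has more than $M$ alarms there.
- **(E3)** All of $[s,s+W_1]$ is held, and a team is favored throughout $(s,s+W_1]$ but makes at most $(M+1)n$ captures there.
- **(E4)** Every time in $[s,s+W_0]$ is held and has a free agent, but at most $n$ captures occur in $(s,s+W_0]$.
- **(E5)** The conclusion of Lemma 3.7 fails.

Each has conditional probability at most $e^{-Kh}$. Indeed, Lemma 3.5 applies anew after each alarm. This bounds (E1) by $2(We^{-\eta h})^M$ and (E2) by $2(W_1e^{-(H-20\eta)h})^M$.

For (E3), divide the interval into $(M+1)n+1$ nearly equal parts. One part must have no capture by the favored team. Each part contains at least $e^{(H-60\eta)h}$ periods, so by Lemma 3.6(b) this has probability at most $\exp(-e^{40\eta h})$ per part. The same argument with $n+1$ parts and Lemma 3.6(a) bounds (E4) by $(n+1)\exp(-e^{\eta h/24})$.

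Since $H<1$, we have $15W_1e^{-Kh}\le e^{-(K-1)h}$. It therefore suffices to show that a stage cannot end at $t$ unless one of its times in $[t-3W_1,t)$ is exceptional. Suppose that it ends at $t$ and none is.

*Step 1: at every $r\in[\max\{t_0,t-2W_1\},t]$, at most $\beta n$ agents are outside the cores.*

Call $r_0$ *clear* if there is no free agent at any time in $[\max\{t_0,r_0-T_0\},r_0]$. There is a clear $r_0\in[r-W,r]$. If $r-W\le t_0$, take $r_0=t_0$. Otherwise $(r-W,r]$ contains at most $2M$ alarms, since (E1) does not occur. It thus contains an alarm-free interval $(s,s+W_0+T_0]$ ending before $r$. At most $n$ captures occur there. Since (E4) does not occur, the free agents disappear by time $s+W_0$, and $r_0=s+W_0+T_0$ is clear.

For $k\in(r_0,r]$, put $s_k=\max\{t_0,k-T_0\}$. We claim that
$$Q(k)\le2\zeta n+2J(s_k,k).\tag{3.10}$$
If $Q^+\le\zeta n$ at some time in $[s_k,k)$, apply (3.5) from that time. This covers the case $s_k=t_0$. Otherwise apply (3.5) over all $T_0$ steps. Its negative term then has size at least $2n\ge Q^+(s_k)+\zeta n$, which proves the claim.

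Let $\Lambda(k)$ be $\zeta n$ plus the number of agents released in $(r_0,k]$, counted with multiplicity. Because $r_0$ is clear, each capture counted in (3.10) corresponds to a distinct release in $(r_0,k-1]$. Thus $Q(k)\le2\Lambda(k-1)$.

Before the releases at time $k$, at most $2\Lambda(k-1)/\eta^2$ members are therefore outside the cores, and at most $\Lambda(k-1)$ agents are free. So both $\Lambda(k)$ and the total number outside the cores are at most $3\Lambda(k-1)/\eta^2$. As $\Lambda$ changes at most $2M$ times, that number is at most $\zeta n(3/\eta^2)^{2M+1}=\beta n$. In particular, each alarm in the stated range releases at most $\beta n$ agents.

*Step 2: both cores have at least $m$ members at time $t$.*

Fix a team $S$. Let $b$ be the start of the last window beginning before $t$ in which $S$ is not favored, and put $b'=\min\{b+W,t\}$. If there is no such window, put $b=b'=t_0$. Then $S$ is favored throughout $(b',t]$.

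We have $t-b'\le W_1$. Otherwise take $s=t-1-W_1$. Since (E2) does not occur, $S$ has at most $M$ alarms in $(s,s+W_1]$. It then makes at most $(M+1)n$ captures there, which is (E3).

Hence $b\ge t-2W_1$, and the absence of (E1) and (E2) leaves $S$ at most $2M$ alarms in $(b,t]$. At time $b$, either the state is ready or $S$ is at least as large as the other team. By Step 1, $|S|\ge n/2-\beta n$ at that time. Its core at time $t$ therefore has at least
$$n/2-\beta n-2M\beta n-\beta n=m$$
members. This holds for both teams, contradicting the end of the stage. $\square$

*Proof of Theorem 3.1.* Put $T_*=\lceil e^{(K-3)h}\rceil$. If $t\ge T_*$ is not held, then either a stage ends in $[t-T_*,t]$ or all attempts completed in that interval fail. By Lemmas 3.4 and 3.8, from every initial state,
$$\mathbb P\{x(t)\notin\mathcal P_\gamma\}\le(T_*+1)e^{-(K-1)h}+\big(1-e^{-(K-4)h}\big)^{T_*/(2\bar nh)-2}\le3e^{-2h}.\tag{3.11}$$

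We remove the memory by discounted dynamic programming [12]. Let $F(x,U,i,\xi)$ be the next state when $U$ communicates and $i$ is named the winner. For $\lambda\in(0,1)$, the contraction principle gives a bounded Borel solution of
$$f(x)=(1-\lambda)I_{\mathcal P_\gamma}(x)+\lambda\sum_U\mathbb P\{\mathcal U(0)=U\}\max_{i\in U}\mathbf E f\big(F(x,U,i,\xi)\big),$$
where no choice is made for $U=\emptyset$. Iterating this equation along the strategy above and using (3.11) gives
$$f\ge\lambda^{T_*}(1-3e^{-2h}).$$
For $\lambda$ close enough to $1$, this is at least $1-e^{-h}$.

Choosing the smallest maximizing index defines a memoryless rule. Its transition kernel $P$ satisfies
$$f=(1-\lambda)I_{\mathcal P_\gamma}+\lambda Pf.\tag{3.12}$$
Take $a>0$ with $\mathbb P\{\xi_1(1)\le-a\}>0$. If all noises are at most $-a$ for $\lceil1/a\rceil$ steps, the state becomes $(0,\dots,0)$, wherever it started. By Doeblin's theorem, the chain converges in total variation to a unique invariant law $\pi$. Integrating (3.12) gives $\pi(\mathcal P_\gamma)=\int f\,d\pi\ge1-e^{-h}$. Since $h\ge1/(\sigma\sqrt{2n})$, the theorem follows. $\square$

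**Remark 3.9.** The argument in [1] breaks between its equations (3.26) and (3.27). A large diameter implies that an unfavorable block of communicating sets occurred *somewhere* in the past. The position of that block is random, but its probability is estimated as though the position were fixed. A proof of synchronization must also control the time needed to recover from a split.

### 3.2 Quasi-synchronization i.m. under graph-determined inertia

Let $G(t)$ be the confidence graph, which joins $i$ and $j$ when $|x_i(t)-x_j(t)|\le\epsilon$. We say that the inertia is *graph-determined up to $b$* if there are deterministic functions $\bar\alpha_i$, with values in $[\alpha,1-\alpha]$, such that
$$|\alpha_i(t)-\bar\alpha_i(t,\mathcal U(t),G(t))|\le b$$
whenever $i\in\mathcal U(t)$ and $\mathcal N_i(t)\neq\emptyset$. The HK weights $1/(|\mathcal N_i(t)|+1)$ and the constant DW weights in $(0,1)$ satisfy this with $b=0$ and a suitable $\alpha$.

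**Theorem 3.10.** *Fix $n$, $\epsilon$, $\alpha$, a communication law with $p_0+p_1<1$, and a noise shape. There are $b_0,\bar\delta,C>0$ such that, if the inertia is graph-determined up to $b_0$ and $0<\delta\le\bar\delta$, then from every initial state*
$$\limsup_{t\to\infty}\mathbf E\,d_{\mathcal V}(t)\le C\delta\le\epsilon.$$

The constants of Section 3.1 are not used below. Put
$$g=\frac\alpha{2n}\le\frac18,\qquad\tilde p=\frac{2(1-p_0-p_1)}{n(n-1)}.$$
Any given pair lies in $\mathcal U(t)$ with probability at least $\tilde p$.

Write $\tilde x(t)=A_tx(t)$. The stochastic matrix $A_t$ has a positive diagonal, a symmetric pattern of nonzero entries, and no nonzero entry below $2g$. Let $L_t$ be the largest $|x_i(t)-x_j(t)|$ with $(A_t)_{ij}>0$. Following the use of ordered weighted sums by Hendrickx and Tsitsiklis [13], define
$$\Phi(x)=\sum_{k=1}^ng^kx_{[k]},\qquad x_{[1]}\ge\dots\ge x_{[n]}.$$

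**Lemma 3.11.** *For $x=\pm x(t)$, we have $\Phi(A_tx)\le\Phi(x)-g^nL_t$.*

*Proof.* Let $\mathbf 1_k$ indicate the $k$ largest coordinates of $x$. Then
$$x=x_{[n]}\mathbf 1+\sum_{k<n}(x_{[k]}-x_{[k+1]})\mathbf 1_k.$$
The function $\Phi$ is additive on this decomposition. It is also sublinear, being a maximum of linear forms.

If no edge of $A_t$ crosses the $k$th cut, then $A_t\mathbf 1_k=\mathbf 1_k$. Otherwise at most $k-1$ entries of $A_t\mathbf 1_k$ exceed $1-2g$, so
$$\Phi(A_t\mathbf 1_k)\le\sum_{j<k}g^j+\frac{(1-2g)g^k}{1-g}\le\Phi(\mathbf 1_k)-g^{k+1}.$$
The gaps crossed by a longest edge sum to $L_t$, and the claim follows. $\square$

The next lemma supplies the recovery estimate mentioned in Remark 3.9.

**Lemma 3.12.** *For each $\kappa>0$ there is $b_0>0$ with the following property. For small $\delta$ there is $T=O(1/\delta)$ such that any inertia that is graph-determined up to $b_0$ satisfies, for all $t$,*
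$$\mathbb P\{d_{\mathcal V}(t+T)\le\epsilon/8\mid\mathcal F_t\}\ge\tfrac14e^{-\kappa/\delta}.$$

*Proof.* Shift time so that $t=0$. Let $\mu=\min\{1/(2B),\kappa/(4nB)\}$ and $T=\lceil1/(\mu\sigma)\rceil$. Define $\tilde{\mathbb P}$ by reweighting each of the $nT$ noises with density $1-\mu\omega$. Each noise now has mean $-\mu\sigma$, and the relative entropy is at most $nT\mu^2\le\kappa/(2\delta)$. By (2.2), it suffices to prove that the event has $\tilde{\mathbb P}$-probability at least $1/2$.

Lemma 3.11 gives, on every path,
$$\sum_{t<T}L_t\le g^{-n}(1+T\delta)\le\Lambda:=g^{-n}(1+2B/\mu).$$
Set $b_0=\epsilon/(32\Lambda)$. Call a time *regular* if no two opinions have distance in $(\epsilon/16,\epsilon]$. At other times the conditional mean of $L_t$ is at least $\tilde p\epsilon/16$. So with $\tilde{\mathbb P}$-probability at least $3/4$, there are at most $I=64\Lambda/(\tilde p\epsilon)$ irregular times before $T$.

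At a regular time, $G(t)$ is a disjoint union of cliques of diameter at most $\epsilon/16$, separated by more than $\epsilon$. In one step the diameters grow, and the separations shrink, by at most $2\delta$. Hence consecutive regular times have the same graph.

For a fixed graph $G$, let $\bar A_k^G$ be the averaging matrix built from $\mathcal U(k)$, $G$ and $\bar\alpha_i(k,\mathcal U(k),G)$. These matrices do not depend on the noise. Given the communicating sets, each coordinate of
$$\sum_{k=r}^{t-1}\bar A^G_{t-1}\cdots\bar A^G_{k+1}\big(\xi(k+1)+\mu\sigma\mathbf 1\big)$$
is a sum of independent centered terms bounded by $2\delta$. By Hoeffding's inequality, it exceeds $\delta^{1/4}$ with probability at most $\exp(-\mu\delta^{-1/2}/(16B))$. For small $\delta$, with probability at least $3/4$, this happens for no coordinate, no $G$ and no $r<t\le T$.

Work on the intersection of these two events, and let $X(t)=\max_ix_i(t)$. Suppose that $s,\dots,t-1$ are regular, and fix a clique of their common graph. Let $r$ be the last time in $(s,t]$ at which a member of this clique has opinion $0$, or let $r=s$ if there is none. In the first case, the clique's maximum at time $r$ is at most $\epsilon/16+2\delta$.

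After time $r$, projection does not raise the opinions in this clique. Replacing $A_k$ by $\bar A^G_k$ changes each coordinate by at most $b_0L_k$. Hence
$$X(t)\le\max\{X(s)-\mu\sigma(t-s),\ \epsilon/16+2\delta\}+\delta^{1/4}+b_0\sum_{k=s}^{t-1}L_k.$$
At an irregular time, $X(k+1)\le X(k)-\mu\sigma+2\delta$. Combining these bounds and using $\mu\sigma T\ge1$ gives, for small $\delta$,
$$d_{\mathcal V}(T)\le X(T)\le\epsilon/16+(I+1)(\delta^{1/4}+2\delta)+b_0\Lambda\le\epsilon/8.\qquad\square$$

*Proof of Theorem 3.10.* Let $\Delta(t)=\Phi(x(t))+\Phi(-x(t))$. Then
$$gd_{\mathcal V}(t)/2\le\Delta(t)\le2gd_{\mathcal V}(t),\qquad\Delta(t+1)\le\Delta(t)-2g^nL_t+\delta.$$
Put $Y(t)=\exp(\tilde p\Delta(t)/(4\delta))$.

If $d_{\mathcal V}(t)\le\epsilon$, then $L_t=d_{\mathcal V}(t)$ with probability at least $\tilde p$. If also $d_{\mathcal V}(t)\ge2\delta/(\tilde pg^n)$, the conditional mean of $Y(t+1)/Y(t)$ is at most $e^{\tilde p/4}(1-\tilde p/2)\le e^{-\tilde p/4}$. For smaller diameters, $Y(t+1)$ is bounded by a constant $C_1$ independent of $\delta$. Thus
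$$\mathbf E[Y(t+1)\mid\mathcal F_t]\le e^{-\tilde p/4}Y(t)+C_1\quad\text{on }\{d_{\mathcal V}(t)\le\epsilon\}.\tag{3.13}$$

Let $\kappa=\tilde pg\epsilon/32$, and take $b_0$ from Lemma 3.12. We have $Y\le e^{2\kappa/\delta}$ when $d_{\mathcal V}\le\epsilon/8$, and $Y\ge e^{4\kappa/\delta}$ when $d_{\mathcal V}>\epsilon$.

Put $t_1=\lfloor e^{2\kappa/\delta}\rfloor$ and let $t\ge2t_1$. By Lemma 3.12, the diameter is at most $\epsilon/8$ at some time in $[t-2t_1,t-t_1]$, except with probability $\exp(-e^{\kappa/(2\delta)})$. Start from the first such time. By (3.13) and optional stopping, the diameter then exceeds $\epsilon$ by time $t$ with probability at most
$$(e^{2\kappa/\delta}+2C_1t_1)e^{-4\kappa/\delta}=O(e^{-2\kappa/\delta}).$$
On the remaining event $E$, iterating (3.13) gives
$$\mathbf E[Y(t)I_E]\le e^{2\kappa/\delta-\tilde pt_1/4}+\frac{C_1}{1-e^{-\tilde p/4}}=O(1).$$
Since $d_{\mathcal V}(t)\le\min\{1,\,8\delta Y(t)/(\tilde pg)\}$, we obtain $\mathbf E\,d_{\mathcal V}(t)\le C\delta$. Finally, choose $\bar\delta\le\epsilon/C$. $\square$

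## 4 Conclusions and discussions

In the asynchronous model, bounds on the inertial coefficients do not suffice for noise-induced synchronization. With pairwise communication, any $\epsilon<1$ and a large population, suitable feedback keeps the long-run expected diameter close to $1$, however small the noise is. With graph-determined inertia, the same quantity is $O(\delta)$ for each fixed population and noise shape. The qualitative conclusion of [1] for the standard DW model with weight in $(0,1)$ therefore survives. We have not recovered the explicit threshold of [1], nor its uniformity over noise shapes.

The constants in the construction are not optimized, and the resulting $n_0$ is far beyond the reach of simulation. The rule also uses global information. We do not know the smallest population for which synchronization can fail, or whether it can fail when each coefficient depends only on the two opinions in the meeting.

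## Appendix

*Proof of Lemma 3.3.* Exponentially tilt the law of $\xi_1(t)/\sigma$ so that its mean is $f_t/\sqrt{\bar n}$. Then $\xi_1(t)$ has mean $f_t/(\bar nh)$. Since $\log\mathbf Ee^{\theta\omega}=\theta^2/2+O(|\theta|^3)$ near zero, the total relative entropy is
$$\sum_t\frac{f_t^2}{2\bar n}+O(Ah/\sqrt n).$$
By Kolmogorov's maximal inequality, the event has tilted probability at least $1-\delta^2T/\chi^2\ge1-AB^2/(\chi^2h)$. Now apply (2.2). $\square$

*Proof of Lemma 3.4.* Let $\gamma/2=y_0<\dots<y_q=1-\gamma/2$ be equally spaced, so the spacing is at most $\epsilon/2$. Choose $q+1$ agents as *scouts*, numbered $0,\dots,q$.

Require that no scout is selected in the first $\lceil\bar nh\rceil$ steps. This costs at most $2.1(q+1)$. Require also that the noise of scout $k$ follows the straight path from its initial opinion to $y_k$, with tolerance $\zeta/3$. By Lemma 3.3, this costs at most $0.6$ per scout.

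Projection moves an opinion toward the straight path without crossing it. The scout's deviation is therefore bounded by the largest absolute sum of its noise deviations over a subinterval. So scout $k$ ends within $2\zeta/3$ of $y_k$.

The strategy now computes a list of meetings and winners from the current state. Its basic operation lets scout $k$ *recruit* a set of agents. In each round, the scout and the agents already recruited in this operation each win a meeting with a different remaining agent of the set, until none remains. At most $\lceil\log_2n\rceil$ rounds are needed. By (3.1), and ignoring noise, all these agents end within $\lceil\log_2n\rceil/n$ of the scout's previous position.

The list consists of the following operations.

1. Each scout $k$ recruits the non-scouts for which $y_k$ is the nearest of the points.
2. A set of $\lceil n/2\rceil-1$ non-scouts is recruited successively by scouts $1,\dots,q$.
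3. For $k=q-1,\dots,0$, scout $k$ recruits all agents located near $y_{k+1}$, except scout $q$ and the set in item 2.

There are $3q+1$ operations and at most $(3q+1)n$ meetings. Throughout, each scout and each recruited agent is within
$$2\zeta/3+(3q+1)\big(\lceil\log_2n\rceil/n+n\delta\big)\le\zeta$$
of its current point $y_k$. Every listed pair is therefore within distance $\epsilon/2+2\zeta\le\epsilon$, and the final state is ready.

The attempt lasts for as many further steps as there are meetings in the list. The listed pairs occur in order with probability at least $n^{-2(3q+1)n}$, a bound independent of $h$. For large $h$, the attempt thus lasts at most $2\bar nh$ steps and has total cost at most $3(q+1)=K-4$. $\square$
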